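# Necessary and sufficient delay bounds for finite-dimensional observer-based control of linear heat equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional observer-based controllers for the 2D linear heat equation are known to tolerate sufficiently small time-varying input and output delays. This paper characterizes the delay bounds that can be tolerated. We treat bounded Lipschitz domains of any dimension, with non-local or Neumann actuation and non-local or boundary sensing, under the rank conditions of Wang and Fridman. The input delay is fast-varying, either arbitrary or order-preserving, and the output delay is known. We construct a family of linear matrix inequalities (LMIs) that has a feasible member if and only if some causal controller achieves exponential stability uniformly in the delays. The LMIs involve neither the sensors nor the residual modes. For an unknown input delay, feasibility yields a nonlinear finite-dimensional sampled-data controller, provided the output delay is continuous or arises from fast enough sampling. For a known input delay, it yields a linear time-varying finite-dimensional controller for any bound on the output delay, and the input delay margin does not depend on that bound. We do not bound the size of the LMIs that may be needed.

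*Key words:* Multi-dimensional parabolic PDEs, observer-based control, time-varying delay, delay margin.

## 1 Introduction

A constructive LMI method for finite-dimensional observer-based control of 1D parabolic PDEs was introduced by Katz and Fridman [4]. It was later made robust to small time-varying delays [5] and combined with predictors for long constant delays [6,11].

In higher dimensions, delay-free finite-dimensional output feedback was designed in [10,13,17]. A known constant input delay was compensated in [7] by an infinite-dimensional predictor and observer. The work closest to ours is that of Wang and Fridman [16]. For the 2D heat equation with fast-varying delays they gave sufficient LMI conditions, and proved them feasible when the observer dimension is large and both delay bounds are small [16, Theorem 2.1]. Their abstract refers to an unknown input delay, but their observer is driven by the delayed input, so the theorem concerns a known one.

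These results do not say which delay bounds are achievable. For ODEs and linear time-invariant controllers, that question was studied in [12,14], where the bounds depend on the unstable poles and also on the nonminimum-phase zeros.

Here we answer it for the plant of [16], under the same rank conditions, with all causal controllers admitted. The contribution is as follows.

- For an **unknown input delay** bounded by $h$ and a known output delay bounded by $r$, uniform exponential stabilization is possible if and only if $h<h^*(r)$. The margin $h^*(r)$ is characterized by LMIs, and every $h<h^*(r)$ is achieved by a finite-dimensional controller. The output delay has to be continuous or sampled fast enough (Theorem 2.1).
- For a **known input delay**, the two smallness conditions of [16] are replaced by the single necessary and sufficient condition $h<h^*(0)$. The known output delay may be any bounded function (Theorem 3.1).
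- The margin is positive and finite, and it depends neither on the sensors nor on the residual modes. Both theorems hold in any space dimension and allow a prescribed decay rate. They also allow boundary actuation together with boundary sensing, which [16] does not treat.

Several tools are borrowed. The modal setting is that of [4,16], and our two-component comparison argument is a discrete counterpart of the vector Halanay argument in [16]. Nonconservative families of LMIs with path-dependent gains were developed for switched systems by Lee and Dullerud [9]. Alternating rest and action is the act-and-wait principle [2]. Analyticity and Titchmarsh's theorem are classical uniqueness tools in inverse source problems. We use them to recover the delayed input from the output, and then schedule the gains on a delay that is consistent with the recovered input.

*Notations and preliminaries.* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the induced matrix norm and the $L^2(\Omega)$ norm. Let $\Omega\subset\mathbb R^\nu$, $\nu\ge1$, be a bounded connected Lipschitz domain. Its boundary is the disjoint union of a closed set $\Gamma_D$ of positive surface measure and a set $\Gamma_N$. Let $H^1_\Gamma=\{\phi\in H^1(\Omega):\phi|_{\Gamma_D}=0\}$, with norm $\|\nabla\phi\|$.

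The operator $-\Delta$, with Dirichlet conditions on $\Gamma_D$ and Neumann conditions on $\Gamma_N$, has eigenvalues $0<\lambda_1\le\lambda_2\le\dots\to\infty$ and an $L^2$-orthonormal basis of eigenfunctions $\phi_n$. The functions $\phi_n/\sqrt{\lambda_n}$ form an orthonormal basis of $H^1_\Gamma$. Hence the trace theorem and Bessel's inequality give

$$\sum_{n\ge1}\frac1{\lambda_n}\Big|\int_\Omega f\phi_n+\int_{\Gamma_N}g\phi_n\Big|^2<\infty,\qquad f\in L^2(\Omega),\ g\in L^2(\Gamma_N).\tag{1.1}$$

**Lemma 1.1** (Titchmarsh [15]). *Let $f,g\in L^1(0,S)$ satisfy $\int_0^tf(t-s)g(s)\,ds=0$ for a.e. $t\in(0,S)$. Then $f=0$ a.e. on $(0,S_1)$ and $g=0$ a.e. on $(0,S_2)$ for some $S_1,S_2\in[0,S]$ with $S_1+S_2\ge S$.*

## 2 Unknown input delay

### 2.1 System description and controller design

Let $q>\lambda_1$. The plant is

$$\begin{aligned}&z_t=\Delta z+qz+\mathbf b_\Omega^{\mathrm T}v(t)\ \text{ in }\Omega,\qquad v(t)=u(t-\tau_u(t)),\\&z=0\ \text{ on }\Gamma_D,\qquad \partial z/\partial\mathbf n=\mathbf b_\Gamma^{\mathrm T}v(t)\ \text{ on }\Gamma_N,\qquad z(0)=z_0\in L^2(\Omega),\end{aligned}\tag{2.1}$$

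where $u(t)\in\mathbb R^d$ and $u(t)=0$ for $t<0$. The measurement is

$$y(t)=y_0(t-\tau_y(t)),\qquad y_0(t)=\int_\Omega\mathbf c_\Omega z(t)+\int_{\Gamma_N}\mathbf c_\Gamma z(t),\tag{2.2}$$

with $y_0(t)=0$ for $t\le0$. Here $\mathbf b_\Omega,\mathbf c_\Omega\in L^2(\Omega)^d$ and $\mathbf b_\Gamma,\mathbf c_\Gamma\in L^2(\Gamma_N)^d$. Setting some of these functions to zero gives each of the three configurations of [16].

Put $a_n=q-\lambda_n$ and $\mathbf b_n=\int_\Omega\mathbf b_\Omega\phi_n+\int_{\Gamma_N}\mathbf b_\Gamma\phi_n$, and define $\mathbf c_n$ likewise. The weak solution is $z=\sum z_n\phi_n$, where

$$\dot z_n=a_nz_n+\mathbf b_n^{\mathrm T}v.\tag{2.3}$$

By (1.1), $\sum(|\mathbf b_n|^2+|\mathbf c_n|^2)/\lambda_n<\infty$. For locally bounded $v$ it follows that $z\in C([0,\infty);L^2)\cap C((0,\infty);H^1_\Gamma)$ and that, for $t>0$,

$$y_0(t)=\sum_n\mathbf c_ne^{a_nt}z_n(0)+\int_0^tG(t-s)v(s)\,ds,\qquad G(t)=\sum_n\mathbf c_n\mathbf b_n^{\mathrm T}e^{a_nt}.\tag{2.4}$$

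Moreover, $e^{-(a_1+1)t}G(t)$ is integrable on $(0,\infty)$. We set $G(t)=0$ for $t\le0$.

Fix a rate $\delta\ge0$ and an integer $N_0$ such that

$$\lambda_{N_0}<\lambda_{N_0+1},\qquad \mu:=\lambda_{N_0+1}-q>\delta.$$

Let $A_0=\operatorname{diag}\{a_n\}_{n=1}^{N_0}$, $\mathbf B_0=[\mathbf b_1,\dots,\mathbf b_{N_0}]^{\mathrm T}$ and $\mathbf C_0=[\mathbf c_1,\dots,\mathbf c_{N_0}]$. The vector $X=\operatorname{col}\{z_n\}_{n=1}^{N_0}$ satisfies

$$\dot X(t)=A_0X(t)+\mathbf B_0u(t-\tau_u(t)).\tag{2.5}$$

Let $\tilde a_1>\dots>\tilde a_p$ be the distinct eigenvalues of $A_0$, with multiplicities $n_j$. Let $B_j\in\mathbb R^{n_j\times d}$ and $C_j\in\mathbb R^{d\times n_j}$ be the corresponding blocks of $\mathbf B_0$ and $\mathbf C_0$. Throughout the paper we use the hypothesis of [16].

**Assumption 1.** $\operatorname{rank}B_j=\operatorname{rank}C_j=n_j$ for $j=1,\dots,p$, and $d=\max_jn_j$.

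*Delays.* The input delay ranges over one of two classes, which is fixed from now on:

- $\mathcal D_1(h)$ consists of all Borel functions $\tau_u:[0,\infty)\to[0,h]$.
- $\mathcal D_2(h)$ consists of those for which $t-\tau_u(t)$ is nondecreasing. It contains the sawtooth delays of networks that preserve packet order [1].

In this section $\tau_y:[0,\infty)\to[0,r]$ is right-continuous, and its current value is known. For $s>0$ let $t_y(s)$ be the first time $t$ with $t-\tau_y(t)\ge s$. Then $t_y(s)\le s+r$. We say that $\tau_y$ has *gaps at most $\eta$* if

$$t_y(s)-\tau_y(t_y(s))\le s+\eta\quad\text{for all }s>0.$$

A continuous delay has gaps $0$. For a sawtooth delay, $\eta$ bounds the sampling intervals and does not restrict the transmission delays.

*The margin.* An *$r$-causal law* assigns a Borel input $u$ to each initial state and each input delay in the class. For a given initial state, $u(t)$ must be the same for any two delays that agree on $[0,t-r]$. The law is *stabilizing* if there are $D>0$ and $\delta_0>\delta$, independent of the initial state and the delay, such that

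$$\|z(t)\|+|u(t)|\le De^{-\delta_0t}\|z_0\|,\qquad t\ge0.\tag{2.6}$$

The same definitions apply to (2.5), with $X$ in place of $z$.

Suppose $\tau_y\equiv r$. Then every deterministic causal controller that reads $y$ and gives a well-posed closed loop generates an $r$-causal law. This is so even if the controller is nonlinear or infinite-dimensional, and even if it also reads $z_0$, $z(t-r)$ and $\tau_u(t-r)$. Define

$$h^*(r)=\sup\{h>0:\ \text{(2.5) has a stabilizing }r\text{-causal law}\}.$$

For a given class and given $\delta$, this function depends only on $(A_0,\mathbf B_0)$.

The controller works in cycles $[t_k,t_{k+1})$, where $t_k=kT_c$ and $T_c=T_r+T$. Each cycle has a rest phase of length $T_r$ followed by an active phase of length $T$. In this section $T_r=r+2$.

*Controller gains.* Take integers $J>m\ge1$ and put

$$\gamma=h/m,\qquad T=J\gamma,\qquad \ell=\lceil r/\gamma\rceil,\qquad I_j=[j\gamma,(j+1)\gamma).$$

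Let $W$ be the set of integer sequences $\omega=(\omega_0,\dots,\omega_{J-1})$ with $j-m\le\omega_j\le j$. For the class $\mathcal D_2$, keep only the nondecreasing sequences. A sequence $\omega$ describes the situation in which the value sent on $I_{\omega_j}$ acts on $I_j$.

The decision variables are $\kappa>0$ and matrices $K_i(\omega)\in\mathbb R^{d\times N_0}$, $0\le i<J-m$, $\omega\in W$, subject to

$$K_i(\omega)=K_i(\omega')\quad\text{whenever }\omega_j=\omega'_j\text{ for all }0\le j<i-\ell.\tag{2.7}$$

Set $K_i=0$ for $i<0$ and for $i\ge J-m$. Introduce

$$\Phi(\omega)=e^{A_0T}+\gamma\sum_{j=0}^{J-1}e^{A_0(T-j\gamma)}\mathbf B_0K_{\omega_j}(\omega),\qquad \rho=\gamma Te^{a_1T}\|A_0\mathbf B_0\|,\qquad\theta=e^{-\delta T_c-a_1T_r}.$$

The design LMIs are

$$\begin{bmatrix}\kappa I&K_i(\omega)\\K_i(\omega)^{\mathrm T}&\kappa I\end{bmatrix}>0,\qquad\begin{bmatrix}(\theta-\rho\kappa)I&\Phi(\omega)\\\Phi(\omega)^{\mathrm T}&(\theta-\rho\kappa)I\end{bmatrix}>0\quad\text{for all }i\text{ and }\omega\in W.\tag{2.8}$$

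They state that $\|K_i(\omega)\|<\kappa$ and $\theta_0:=\max_\omega\|\Phi(\omega)\|+\rho\kappa<\theta$.

A general delay mixes several values within one step, so we interpolate the gains. Let $\alpha=(\alpha_0,\dots,\alpha_{J-1})$, where $\alpha_j$ is a probability vector on $\{j-m,\dots,j\}$. Call $\alpha$ *admissible* if the product measure $\pi(\omega)=\prod_j\alpha_j(\omega_j)$ is concentrated on $W$. For such $\alpha$ put

$$\bar K_i(\alpha)=\sum_{\omega\in W}\pi(\omega)K_i(\omega).$$

Then $\|\bar K_i(\alpha)\|\le\kappa$. By (2.7), $\bar K_i(\alpha)$ depends only on the $\alpha_j$ with $j<i-\ell$.

**Lemma 2.1.** *Let (2.7), (2.8) hold. Let $\alpha$ be admissible, $\xi\in\mathbb R^{N_0}$ and $u_i=\bar K_i(\alpha)\xi$. Let $v$ be measurable with $|v|\le\kappa|\xi|$ on $[0,T)$, and suppose that its means $\bar v_j$ over $I_j$ satisfy $|\bar v_j-\sum_i\alpha_j(i)u_i|\le\chi$ for $0\le j<J$. Then*

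$$\Big|e^{A_0T}\xi+\int_0^Te^{A_0(T-t)}\mathbf B_0v(t)\,dt\Big|\le\theta_0|\xi|+Te^{a_1T}\|\mathbf B_0\|\chi.$$

**Proof.** Replacing $e^{A_0(T-t)}$ by $e^{A_0(T-j\gamma)}$ on each $I_j$ changes the integral by at most $\rho\kappa|\xi|$. Replacing next $\bar v_j$ by $\sum_i\alpha_j(i)u_i$ changes it by at most $Te^{a_1T}\|\mathbf B_0\|\chi$.

Regard $\omega$ as random with law $\pi$. For $i\le j$, the matrix $K_i(\omega)$ is a function of $\omega_0,\dots,\omega_{i-1}$, so it is independent of $\omega_j$. Therefore $\mathbb E K_{\omega_j}(\omega)=\sum_i\alpha_j(i)\bar K_i(\alpha)$. After the two replacements the vector thus equals $\mathbb E\Phi(\omega)\xi$, whose norm is at most $\max_\omega\|\Phi(\omega)\|\,|\xi|$. ∎

*Observer.* Count time from the start of a cycle, and suppose that $v=0$ on $[0,T_r)$. The unknown pair $(z(0),v)$ belongs to the dual of the Banach space

$$E=L^2(\Omega)\times L^1((T_r,T_c);\mathbb R^d),$$

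which we equip with the sum norm. By (2.4), the $l$-th component of $y_0(s)$ is the pairing of $(z(0),v)$ with

$$Y_l(s)=\Big(\sum_nc_{n,l}e^{a_ns}\phi_n,\ G_l(s-\cdot)^{\mathrm T}\Big)\in E,$$

where $G_l$ is the $l$-th row of $G$. Translation is continuous in $L^1$, so $Y_l$ is uniformly continuous on $[1,T_c]$.

We wish to estimate $X(T_r)=e^{A_0T_r}X(0)$ and the means $\bar v_j$ of $v$ over $T_r+I_j$. Each of their components is also a pairing with an element of $E$, which we call a *target*. To the components of $X(T_r)$ we assign the window $[1,2]$. To those of $\bar v_j$ we assign the window $[1,T_r+(j+1)\gamma]$.

**Lemma 2.2.** *Each target lies in the closed linear span of the $Y_l(s)$ with $1\le l\le d$ and $s$ in its window.*

**Proof.** By the Hahn–Banach theorem it suffices to prove the following. If $z(0)\in L^2$, $v\in L^\infty$ and $y_0=0$ on $[1,S]$ with $S\ge2$, then $X(0)=0$, and $v=0$ a.e. on $(T_r,S)$ when $S>T_r$.

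The first term in (2.4) is analytic for $t>0$. It vanishes on $[1,2]$ because $T_r\ge2$, so it vanishes identically. As $t\to\infty$ it equals

$$\sum_{j=1}^pe^{\tilde a_jt}C_jX_j(0)+O(e^{a_{N_0+1}t}),$$

where the $X_j$ are the blocks of $X$. Comparing growth rates gives $C_jX_j(0)=0$ for every $j$. Hence $X(0)=0$ by Assumption 1.

It remains to use $G*v=0$ on $(T_r,S)$. Let $g$ be the determinant of $G$, computed with convolution as the product. Cramer's rule gives $g*v=0$ a.e. on $(T_r,S)$. By Lemma 1.1, it is enough to show that $g$ does not vanish a.e. on any interval $(0,t')$.

The Laplace transform of $g$ is $\det\hat G$, where $\hat G(s)=\sum_n\mathbf c_n\mathbf b_n^{\mathrm T}/(s-a_n)$ is meromorphic in $\mathbb C$. Choose $j$ with $n_j=d$. Then

$$\lim_{s\to\tilde a_j}(s-\tilde a_j)^d\det\hat G(s)=\det(C_jB_j)\ne0,$$

so $\det\hat G\not\equiv0$.

In the sector $|\arg(s-a_1-1)|\le3\pi/4$ we have $|s-a_n|\ge(a_1+1-a_n)/\sqrt2$, so $\hat G$ is bounded there. The function $g_2=g*(te^{a_1t})$ has the transform $(s-a_1)^{-2}\det\hat G(s)$, which is holomorphic and $O(|s|^{-2})$ in this sector. The inversion integral can therefore be moved to the two boundary rays. On these rays $e^{st}$ decays exponentially, so $g_2$ is analytic for $t>0$. Since $g_2\not\equiv0$, it vanishes on no interval $(0,t')$, and neither does $g$. ∎

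Fix $\varepsilon>0$. By Lemma 2.2, the targets can be approximated by finite combinations of the $Y_l(s)$, with errors whose $E$-norms sum to at most $\varepsilon/2$. For a given grid of times $s$, finding the weights is a convex problem. By uniform continuity there is $\eta>0$ such that the errors sum to at most $\varepsilon$ when each time is moved by at most $\eta$ within $[1,T_c]$.

Collect the weights in matrices $L(s)$ and $L_j(s)$. In cycle $k$ the observer computes the finite sums

$$\hat X=\sum_sL(s)\,y(t_y(t_k+s)),\qquad\hat v_j=\sum_sL_j(s)\,y(t_y(t_k+s)),\quad0\le j<J_0,\tag{2.9}$$

where $J_0=\max\{J-m-1-\ell,0\}$. The estimate $\hat X$ is available by time $t_k+T_r$. The estimate $\hat v_j$ is available by time $t_k+T_r+(j+1+\ell)\gamma<t_{k+1}$.

*Control law.* Let $u=0$ in the rest phase, and let

$$u(t)=u_i:=\bar K_i(\alpha)\hat X,\qquad t\in t_k+T_r+I_i,\quad0\le i<J.\tag{2.10}$$

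Put $u_i=0$ for $i<0$. The vectors $\alpha_j$ are found recursively from $\hat v_j$, starting with $R_{-1}=-m$.

1. Put $P_j=j-m$ for the class $\mathcal D_1$, and $P_j=\max\{j-m,R_{j-1}\}$ for the class $\mathcal D_2$.
2. Let $R_j$ be the smallest $R\in\{P_j,\dots,j\}$ such that
$$\operatorname{dist}\big(\hat v_j,\operatorname{conv}\{u_{P_j},\dots,u_R\}\big)\le\sqrt\varepsilon\,|\hat X|.\tag{2.11}$$
If there is no such $R$, put $R_j=j$.
3. Let $\alpha_j$ be the lexicographically first probability vector on $\{P_j,\dots,R_j\}$ that minimizes $|\hat v_j-\sum_i\alpha_j(i)u_i|$.

The value $u_i$ requires only the $\alpha_j$ with $j<i-\ell$, and $\alpha_j$ requires only $\hat v_j$ and the $u_i$ with $i\le j$. So the recursion is causal, and the closed loop has a unique solution, obtained step by step. The controller stores a clock and finitely many real numbers, and it never uses $\tau_u$.

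The $\alpha_j$ with $j\ge J_0$ do not affect $u$. For the analysis only, we define them by the same rule with $\hat v_j=\bar v_j$. By step 1, the resulting $\alpha$ is admissible.

### 2.2 Stability analysis and main result

Assume that (2.7), (2.8) hold, that $\tau_y$ has gaps at most $\eta$, and that $\varepsilon\le\min\{1,1/(4\kappa^2)\}$. Below, $C$ denotes constants independent of $\varepsilon$, $k$, $z_0$ and the delays. Put

$$V_0(k)=|X(t_k)|,\qquad V_{\rm tail}(k)=\Big(\sum_{n>N_0}z_n^2(t_k)\Big)^{1/2},\qquad Z_k=V_0(k)+V_{\rm tail}(k).$$

The input vanishes during the last $h$ time units of every cycle. Hence $v=0$ in every rest phase, and $|v|\le\kappa|\hat X|$ in the active phase. The samples entering $\hat X$ are not affected by the active phase. The choice of the weights thus gives

$$|\hat X-X(t_k+T_r)|\le\varepsilon Z_k,\qquad|\hat v_j-\bar v_j|\le\varepsilon(Z_k+\kappa|\hat X|).\tag{2.12}$$

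In particular,

$$|\hat X|\le e^{a_1T_r}V_0(k)+\varepsilon Z_k\le CZ_k.\tag{2.13}$$

The true delay defines the weights

$$\alpha^0_j(i)=\gamma^{-1}\operatorname{meas}\{s\in I_j:\ s-\tau_u(t_k+T_r+s)\in I_i\}.\tag{2.14}$$

They are admissible, and $\bar v_j=\sum_i\alpha_j^0(i)u_i$. The controller's weights $\alpha$ need not be close to $\alpha^0$. We claim, however, that they reproduce the input:

$$\Big|\bar v_j-\sum_i\alpha_j(i)u_i\Big|\le C\sqrt\varepsilon\,Z_k,\qquad0\le j<J.\tag{2.15}$$

Suppose first that $\varepsilon(Z_k+\kappa|\hat X|)\le\sqrt\varepsilon|\hat X|$. Let $R^0_j$ be the largest index in the support of $\alpha^0_j$, and let $R^0_{-1}=-m$. We show by induction that $R_j\le R_j^0$ and that (2.11) holds with $R=R_j$.

The support of $\alpha_j^0$ lies in $\{P_j,\dots,R_j^0\}$. For $\mathcal D_1$ this is clear. For $\mathcal D_2$ it holds because every index in that support is at least $R^0_{j-1}\ge R_{j-1}$. Thus $\bar v_j\in\operatorname{conv}\{u_{P_j},\dots,u_{R^0_j}\}$. By (2.12), $R=R^0_j$ satisfies (2.11), which completes the induction. Now (2.11) and (2.12) bound the left side of (2.15) by $2\sqrt\varepsilon|\hat X|$, and (2.13) gives the claim.

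Suppose instead that $\sqrt\varepsilon|\hat X|<\varepsilon(Z_k+\kappa|\hat X|)$. Since $\sqrt\varepsilon\kappa\le1/2$, we get $|\hat X|\le2\sqrt\varepsilon Z_k$. The left side of (2.15) is at most $2\kappa|\hat X|$, so the claim holds in this case too.

Apply Lemma 2.1 with $\xi=\hat X$, and add the term $e^{A_0T}(X(t_k+T_r)-\hat X)$. By (2.12), (2.13) and (2.15),

$$V_0(k+1)\le\theta_0e^{a_1T_r}V_0(k)+C\sqrt\varepsilon\,Z_k.$$

For $N\ge N_0$ define

$$\beta_N=\Big(\sum_{n>N}\frac{|\mathbf b_n|^2}{(\lambda_n-q)^2}\Big)^{1/2}<\infty.\tag{2.16}$$

Variation of constants in (2.3) yields $V_{\rm tail}(k+1)\le e^{-\mu T_c}V_{\rm tail}(k)+\beta_{N_0}\kappa|\hat X|$. Hence $V=[V_0,V_{\rm tail}]^{\mathrm T}$ satisfies, componentwise,

$$V(k+1)\le\left(\begin{bmatrix}\theta_0e^{a_1T_r}&0\\\beta_{N_0}\kappa e^{a_1T_r}&e^{-\mu T_c}\end{bmatrix}+C\sqrt\varepsilon\begin{bmatrix}1&1\\1&1\end{bmatrix}\right)V(k).\tag{2.17}$$

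Both diagonal entries of the triangular matrix are smaller than $e^{-\delta T_c}$. For small $\varepsilon$, the nonnegative matrix in (2.17) therefore has spectral radius below $e^{-\delta_0T_c}$ for some $\delta_0\in(\delta,\mu)$. By (2.10), (2.13) and (2.5), the quantities $|u(t)|$, $|v(t)|$ and $|X(t)|$ are then at most $D_1e^{-\delta_0t}\|z_0\|$ for some $D_1$. For $n>N_0$, (2.3) gives

$$|z_n(t)|\le e^{-\delta_0t}\Big(|z_n(0)|+\frac{D_1|\mathbf b_n|\,\|z_0\|}{\lambda_n-q-\delta_0}\Big).\tag{2.18}$$

Summing the squares proves (2.6). Summing them with the weights $\lambda_n$ proves, after increasing $D$,

$$\|z(t)\|_{H^1}\le De^{-\delta_0t}\|z_0\|_{H^1},\qquad z_0\in H^1_\Gamma.\tag{2.19}$$

We turn to the feasibility of the LMIs.

**Lemma 2.3.** *Suppose that (2.5) has a stabilizing $r$-causal law for the bound $h$. Then, for every $T_r>0$, conditions (2.7), (2.8) with $\ell=\lceil r/\gamma\rceil$ are feasible for some $m$ and $J$.*

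**Proof.** Take $J=Mm$ with an integer $M\ge2$, so that $T=Mh$. Put $\gamma'=h/(m+3)$ and $T'=J\gamma'$. Extend $\omega\in W$ by $\omega_j=j$ for $j\ge J$, and define a delay by

$$t-\tau^\omega(t)=(\omega_j-1)\gamma',\qquad t\in[j\gamma',(j+1)\gamma').\tag{2.20}$$

Then $\gamma'\le\tau^\omega<(m+2)\gamma'<h$, and $\tau^\omega$ belongs to the class under consideration.

Apply the law with this delay to the $N_0$ unit vectors. Collect the resulting states and inputs as the columns of matrices $X^\omega(t)$ and $U^\omega(t)$. Both have norm at most $\kappa_0e^{-\delta_0t}$, where $\kappa_0=D\sqrt{N_0}$. Put $\tilde K_i(\omega)=U^\omega((i-1)\gamma')$, which is zero for $i\le0$. Choose $\kappa=2\kappa_0$ and $K_i=\tilde K_i$ for $0\le i<J-m$. The first LMI in (2.8) then holds.

By $r$-causality, $\tilde K_i(\omega)$ depends only on those $\omega_j$ for which

$$j\le i-1-r/\gamma'\le i-1-r/\gamma.$$

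As $j$ is an integer, this implies $j<i-\ell$. Thus (2.7) holds.

We have

$$X^\omega(T')=e^{A_0T'}+\sum_{j=0}^{J-1}\int_{j\gamma'}^{(j+1)\gamma'}e^{A_0(T'-t)}dt\;\mathbf B_0\tilde K_{\omega_j}(\omega).\tag{2.21}$$

Let $\Phi'(\omega)$ be the same expression with $K$ in place of $\tilde K$. Only terms with $\omega_j\ge J-m$ change. In these terms $t\ge T'-h$ and $(\omega_j-1)\gamma'\ge T'-h$. Hence

$$\|\Phi'(\omega)\|\le D'e^{-\delta_0T'},\qquad D'=\kappa_0\big(1+he^{(a_1+\delta_0)h}\|\mathbf B_0\|\big).$$

Since $\delta_0>\delta$, we can fix $M$ so that $D'e^{-\delta_0T}<e^{-\delta T}e^{-(a_1+\delta)T_r}=\theta$.

Now let $m\to\infty$. Then $T'\to T$ and $\rho\to0$. Each of the $Mm$ summands of $\Phi'(\omega)$ differs from the corresponding summand of $\Phi(\omega)$ by $O(m^{-2})$, uniformly in $\omega$. So $\max_\omega\|\Phi(\omega)\|+\rho\kappa<\theta$ for large $m$. ∎

The implications now close into a loop. A stabilizing $r$-causal law for the PDE gives one for (2.5), by taking $z_0$ in the span of $\phi_1,\dots,\phi_{N_0}$. Lemma 2.3 then makes the LMIs feasible. The LMIs give the controller (2.9)–(2.11), which for $\tau_y\equiv r$ is a stabilizing $r$-causal law for the PDE.

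The set of $h>0$ for which these equivalent properties hold is an interval with left endpoint $0$, because a law for one bound serves all smaller bounds. This set is also open. Indeed, keep $m$, $J$ and the decision variables fixed, and increase $h$ slightly. Then $\ell$ does not increase, so (2.7) persists, and the strict inequalities (2.8) persist by continuity. The set is therefore $(0,h^*(r))$. We have proved the main result.

**Theorem 2.1.** *Consider (2.1), (2.2) with $q>\lambda_1$ under Assumption 1. Let $h>0$ and $r\ge0$, and let the input delay range over $\mathcal D_1(h)$ or over $\mathcal D_2(h)$. The following are equivalent.*

1. *The PDE has a stabilizing $r$-causal law.*
2. *$h<h^*(r)$.*
3. *Conditions (2.7), (2.8), with $\ell=\lceil r/\gamma\rceil$ and $T_r=r+2$, are feasible for some $m$ and $J$.*
4. *There are $\eta>0$ and a finite-dimensional controller (2.9)–(2.11), which does not use $\tau_u$, such that (2.6) and (2.19) hold with some $\delta_0>\delta$. The estimates are uniform over all input delays in the class and all known right-continuous output delays with values in $[0,r]$ and gaps at most $\eta$.*

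*In particular, if $h\ge h^*(r)$, then no causal output feedback achieves (2.6), even for $\tau_y\equiv r$.*

**Remark 2.1.** Under Assumption 1, the sensors, the residual modes and the zeros of $\hat G$ affect the observer weights and $\eta$, but not the margin. For $r=0$, output feedback with an unknown input delay has the same margin as state feedback with a known one.

**Remark 2.2.** Lemma 2.3 uses only the sawtooth delays (2.20). One may also replace each jump in (2.20) by a smooth monotone transition on $[j\gamma',j\gamma'+\gamma'/m]$. The delay stays in its class, the proof of (2.7) is unchanged, and (2.21) acquires an error $O(1/m)$. So restricting either class to its sawtooth members, or to its smooth members, does not enlarge the margin.

**Remark 2.3.** The number of LMIs grows exponentially with $J$. We have no a priori bound on $m$ and $J$, so infeasibility for one pair is inconclusive. The weights in (2.9) approximate an ill-posed inversion. They may be very large, and $\eta$ very small. Where the LMIs of [16] are feasible, the controller of [16] is much simpler.

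## 3 Known input delay

Suppose now that the current value of $\tau_u$ is available, as in [16, Theorem 2.1]. Every causal controller then generates a $0$-causal law for each fixed $\tau_y$. The output delay may be any known function with values in $[0,r]$, with no condition on its regularity or its gaps.

We use (2.7), (2.8) with $\ell=0$ and $T_r=p(r+1)$. The control law is (2.10) with the true weights $\alpha=\alpha^0$ from (2.14). It is causal because $u_i$ requires only the $\alpha^0_j$ with $j<i$.

Since $v$ is known, we can follow [4,16] and simulate further modes. For some $N\ge N_0$, let

$$\dot{\hat z}_n=a_n\hat z_n+\mathbf b_n^{\mathrm T}v,\qquad\hat z_n(0)=0,\qquad N_0<n\le N.\tag{3.1}$$

In cycle $k$ the output is read $p$ times, giving $y_i=y(t_k+i(r+1))$ for $i=1,\dots,p$. Then $y_i=y_0(t_k+s_i)$, where

$$s_i\in[i(r+1)-r,\ i(r+1)]$$

is known. Note that $s_1\ge1$, $s_{i+1}-s_i\ge1$ and $s_p\le T_r$.

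The matrix $\mathcal O=\operatorname{col}\{\mathbf C_0e^{A_0s_i}\}_{i=1}^p$ has full column rank. To see this, let $\mathcal O\xi=0$. Each component of $\sum_je^{\tilde a_js}C_j\xi_j$ then has $p$ distinct real zeros. By Rolle's theorem, a nontrivial sum of $p$ real exponentials has at most $p-1$. Hence $C_j\xi_j=0$ for all $j$, and $\xi=0$. The tuples $(s_i)$ lie in a compact set on which the rank is full, so the left inverse $\mathcal O^\dagger=(\mathcal O^{\mathrm T}\mathcal O)^{-1}\mathcal O^{\mathrm T}$ is uniformly bounded.

The estimate used in (2.10) is

$$\hat X=e^{A_0T_r}\mathcal O^\dagger\operatorname{col}\Big\{y_i-\sum_{n=N_0+1}^N\mathbf c_ne^{a_ns_i}\hat z_n(t_k)\Big\}_{i=1}^p.\tag{3.2}$$

For the analysis, put $e_n=z_n-\hat z_n$ for $N_0<n\le N$ and $e_n=z_n$ for $n>N$. Let $V_e(k)=(\sum_{n>N_0}e_n^2(t_k))^{1/2}$. Since $v=0$ in the rest phase, the $i$-th block in the braces of (3.2) equals

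$$\mathbf C_0e^{A_0s_i}X(t_k)+\sum_{n>N_0}\mathbf c_ne^{a_ns_i}e_n(t_k).$$

As $s_i\ge1$, the sum has norm at most $(\sum_{n>N_0}|\mathbf c_n|^2e^{2a_n})^{1/2}V_e(k)$. Therefore

$$|\hat X-X(t_k+T_r)|\le C_eV_e(k),$$

with $C_e$ independent of $N$, $k$ and the delays.

Lemma 2.1 applies with $\chi=0$. Only the errors $e_n$ with $n>N$ are driven by $v$, so $V_e(k+1)\le e^{-\mu T_c}V_e(k)+\beta_N\kappa|\hat X|$. Together these give

$$\begin{bmatrix}V_0(k+1)\\V_e(k+1)\end{bmatrix}\le\begin{bmatrix}\theta_0e^{a_1T_r}&(\theta_0+e^{a_1T})C_e\\\beta_N\kappa e^{a_1T_r}&e^{-\mu T_c}+\beta_N\kappa C_e\end{bmatrix}\begin{bmatrix}V_0(k)\\V_e(k)\end{bmatrix}.\tag{3.3}$$

By (2.16), $\beta_N\to0$. So for all large $N$ the matrix in (3.3) has spectral radius below $e^{-\delta T_c}$. Estimates (2.6) and (2.19) then follow from (2.18) as before, and Theorem 2.1 with $r=0$ shows that $h<h^*(0)$.

Conversely, if $h<h^*(0)$, then Lemma 2.3, applied to a $0$-causal law with $T_r=p(r+1)$, makes the present LMIs feasible. This proves the following.

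**Theorem 3.1.** *Consider (2.1), (2.2) with $q>\lambda_1$ under Assumption 1. Let the current values of both delays be known, and let the input delay range over $\mathcal D_1(h)$ or over $\mathcal D_2(h)$, $h>0$. For every $r\ge0$ the following are equivalent.*

1. *The PDE has a stabilizing $0$-causal law.*
2. *$h<h^*(0)$.*
3. *Conditions (2.7), (2.8), with $\ell=0$ and $T_r=p(r+1)$, are feasible for some $m$ and $J$.*
4. *For suitable gains and all large $N$, the linear time-varying finite-dimensional controller (2.10), (2.14), (3.1), (3.2) achieves (2.6) and (2.19) with some $\delta_0>\delta$. The estimates are uniform over all input delays in the class and all output delays with values in $[0,r]$.*

## 4 Bounds on the delay margin

We now check that the margin is positive and finite, and estimate its dependence on $r$. The constants are not optimized.

By Assumption 1 and the Hautus test, $(A_0,\mathbf B_0)$ is controllable. So there is a Lipschitz matrix function $K$ on $\mathbb R$, supported in $[0,1/2]$, with

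$$e^{A_0}+\int_0^1e^{A_0(1-t)}\mathbf B_0K(t)\,dt=0.$$

Let $h\le1/2$ and $t'_k=k(1+r)$. Apply $u(t)=K(t-t'_k)X(t'_k)$ on $[t'_k,t'_{k+1})$. Then $v=0$ on $(t'_k+1,t'_{k+1})$, so $X(t'_{k+1})=e^{A_0r}X(t'_k+1)$. Hence this law is $r$-causal. The Lipschitz bound gives

$$|X(t'_{k+1})|\le Che^{a_1r}|X(t'_k)|,$$

where $C$ depends only on $(A_0,\mathbf B_0)$. The law is therefore stabilizing when $Che^{a_1r}<e^{-\delta(1+r)}$.

For the upper bounds, take any stabilizing $r$-causal law and an initial state with $z_1(0)=1$. Write $a=a_1$, $x=z_1$ and $f=-\mathbf b_1^{\mathrm T}u/a$. Then

$$\dot x(t)=a\big(x(t)-f(t-\tau_u(t))\big).\tag{4.1}$$

Let $\Xi$ be the supremum of $|x(t)-f(t)|$ over $t\ge0$ and $\tau_u\in\mathcal D_2(h)$. It is finite. It is also positive, since otherwise $x$ would be constant for $\tau_u\equiv0$.

Take such a delay and a time $s\ge0$, and put $\zeta=x(s)-f(s)$. For $t>s$, continue the delay in two ways:

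$$\text{(A)}\quad t-\tau_u(t)=t,\qquad\qquad\text{(B)}\quad t-\tau_u(t)=\max\{s,t-h\}.$$

Both continuations lie in $\mathcal D_2(h)$, and they produce the same $f$ up to time $s+r$.

Suppose $\zeta>0$ and $(ah-1)\zeta>\Xi$. Under (B) we have $\dot x=a\zeta e^{a(t-s)}>a\zeta$ on $(s,s+h)$. Afterwards $\dot x(t)\ge a(x(t)-x(t-h)-\Xi)$. Thus $\dot x>a\zeta$ as long as $x(t)-x(t-h)\ge ah\zeta$, and so this difference can never fall to $ah\zeta$. Then $x$ is unbounded, a contradiction. The case $\zeta<0$ is symmetric. Hence $(ah-1)|\zeta|\le\Xi$, and taking the supremum gives $ah\le2$.

Next let $ah\le1/2$. Variation of constants in (4.1) gives

$$x^B(s+r+h)-x^A(s+r)=e^{ar}(e^{ah}-1)\zeta.$$

The number $Q=\operatorname{ess\,sup}_{t>s}|\dot x^B(t)|$ is finite and satisfies $Q\le a(hQ+\Xi)$. Hence $hQ\le\Xi$. Both $x^A(s+r)$ and $x^B(s+r)$ are within $\Xi$ of $f(s+r)$, so the left side above is at most $3\Xi$ in modulus. Taking the supremum yields $e^{ar}(e^{ah}-1)\le3$. For $ar\ge2$ this excludes $ah=1/2$, and with it all larger $h$. We obtain the following bounds.

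**Proposition 4.1.** *Let $q>\lambda_1$ and let Assumption 1 hold. There is $c>0$, depending only on $(A_0,\mathbf B_0)$ and $\delta$, such that for both delay classes*

$$ce^{-(a_1+\delta)r}\le h^*(r)\le\frac2{a_1}\quad(r\ge0),\qquad\qquad h^*(r)\le\frac3{a_1}e^{-a_1r}\quad\Big(r\ge\frac2{a_1}\Big).$$

Thus, for every output delay bound, the LMIs are feasible for all small enough $h$. A long output delay reduces the margin exponentially when $\tau_u$ is unknown, and does not reduce it when $\tau_u$ is known.

## 5 Example

By Theorems 2.1 and 3.1, any stabilizing law for the ODE (2.5) certifies delay bounds for the PDE. We use this on the first example of [16], with the data printed there. No simulation is involved.

The domain is a square of side $4\sqrt3/3$, $\Gamma_N$ is one side, and $q=3$. Then $\lambda_1=15\pi^2/64$ and $a=q-\lambda_1\approx0.6868$. We take $\delta=0$ and $N_0=d=1$, so that (2.5) reduces to (4.1).

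We apply a standard predictor and small-gain argument (cf. [3,8]). Put $w(t)=f(t-\tau_u(t))-f(t-h/2)$ for $t\ge0$, and $w(t)=0$ for $t<0$. For $\varkappa>1$ and $t\ge0$ let

$$f=\varkappa\psi,\qquad\dot\psi(t)=a(\psi(t)-f(t))-ae^{a(r+h/2)}w(t-r),\qquad\psi(0)=e^{ah/2}x(0).$$

This law is $r$-causal. Differentiation shows that

$$x(t+h/2)=\psi(t)-a\int_{t-r}^{t+h/2}e^{a(t+h/2-s)}w(s)\,ds.$$

The $L^2$ gain from $w$ to $\dot f$ is $\varkappa ae^{a(r+h/2)}$. For $t\ge h$ we have $|w(t)|^2\le\frac h2\int_{t-h}^t|\dot f|^2$, so the gain from $\dot f$ to $w$ is at most $h/\sqrt2$. On $[0,h]$, Gronwall's inequality bounds $w$ by a multiple of $|x(0)|$. Suppose that

$$ah\,e^{a(r+h/2)}<\sqrt2.\tag{5.1}$$

Then the loop gain is below one for $\varkappa$ close to $1$. It remains below one in $L^2$ with the weight $e^{\delta_0t}$ for small $\delta_0>0$. Hence $\|e^{\delta_0t}w\|_{L^2}\le C|x(0)|$, and $\psi$, $f$ and $x$ decay exponentially, uniformly over $\mathcal D_1(h)$. So (5.1) implies $h<h^*(r)$.

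Inequality (5.1) holds for $h=r=0.85$, and for $h=1.3$, $r=0$. This gives the following comparison for each actuator–sensor pair of that example.

| Result | Input delay | Known output delay | Certified bounds |
|---|---|---|---|
| [16, Table 2], $N\le8$ | known | differentiable or sawtooth | $h=r$, all values below $0.4$ |
| Theorem 2.1 | unknown | continuous, or with small gaps | $h=r=0.85$ |
| Theorem 3.1 | known | arbitrary bounded | $h=1.3$, any $r$ |

The last two rows are lower bounds on the margins. They assert that controllers exist, and we have not computed the dimensions of those controllers.

## 6 Conclusions

Under the rank conditions of [16], we characterized by LMIs the delay bounds for which a linear heat equation can be uniformly exponentially stabilized by a causal controller. Finite-dimensional observer-based controllers achieve all of these bounds. For an unknown input delay this requires a known output delay that is continuous or sampled fast enough. For a known input delay, any known bounded output delay is allowed.

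Two questions are left open: the exact margin for an unknown input delay combined with sparse output sampling, and quantitative bounds on the size of the LMIs and of the observer weights.
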